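# Limits of the log-determinant relaxation for approximate inference on grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-determinant relaxation of Wainwright and Jordan gave accurate marginals on small random grid problems, even at strong coupling. We prove that this accuracy is lost entirely on large grids. For the attractive and repulsive ensembles of their experiments, the average error in the marginal probabilities tends to 1/2 as first the grid size and then the coupling strength tend to infinity. This is the error of random guessing. The result holds for the outer bound that they implemented, and it survives the addition of any valid, sign-symmetric convex constraints on the moments of nearby nodes, including the exact marginal polytope of the grid. If a fixed positive weight is placed on the convexified Bethe entropy with edge weights 1/2, it holds for every sign-symmetric outer bound on which the entropy is defined. The main tool is a stability inequality of Mermin–Wagner type, uniform in the size of the grid. Finally, we construct attractive grid models with periodic couplings whose spontaneous magnetization the log-determinant relaxation misses under every outer bound.

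**Keywords:** Approximate inference; determinant maximization; marginal polytope; random field Ising model; Mermin–Wagner theorem; lower bound.

## 1 Introduction

A variational method for approximate inference is specified by a surrogate for the entropy and an outer bound on the marginal polytope. Wainwright and Jordan [20] paired a Gaussian entropy bound with semidefinite constraints, and proposed the optimizer as an estimate of the marginals. On random attractive and repulsive grids with 16 nodes, its mean error stayed below 0.05 when the coupling was doubled, while the sum-product algorithm failed badly. They asked how the entropy bound and the outer bound interact, and suggested combining semidefinite constraints with the convexified Bethe entropy of [19].

Later work has mostly given positive results. Sontag and Jaakkola [14] found experimentally that tighter outer bounds improve the marginals. Wainwright [18] proved Lipschitz stability for relaxations with strongly concave entropies. Beyler and Bach [2] proposed another matrix entropy bound. Approximation guarantees are known for several related relaxations [e.g., 9, 11], but they concern the log partition function. We know of no earlier result that determines the error of the log-determinant marginals on large random grids.

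This paper determines that error for attractive and repulsive couplings of large strength β. The answer comes from comparing two lengths. We show that the relaxed marginals cannot stay aligned over distances beyond exp(O(β)), provided that distant nodes are subject only to the first semidefinite constraint and to pairwise constraints. The exact marginals stay aligned much farther, because the correlation length of the planar random field Ising model has the form exp(Θ(β^{4/3})) [4, 5]. Between these lengths the exact means in a region are nearly all +1 or nearly all −1, while the relaxed means average to zero.

The mechanism is classical in statistical physics. The spherical model has no phase transition in two dimensions [1], and the last step of our stability proof is the Fourier argument of Mermin and Wagner [12, 13]. The new part is a deformation that makes this argument work for a constrained relaxation with arbitrary bounded couplings and fields. Our analysis of the exact marginals adapts the Peierls argument of Ding and Zhuang [5] to random couplings and free boundaries.

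## 2 Problem set-up

Let $G=(V,E)$ be the four-nearest-neighbor grid on $V=\{1,\dots,N\}^2$, and put $n=N^2$. For $x\in\{-1,+1\}^V$, let

$$p(x;\theta)=\exp\Big\{\sum_{s\in V}\theta_sx_s+\sum_{(s,t)\in E}\theta_{st}x_sx_t-\Phi(\theta)\Big\}.$$

We call the $\theta_s$ *fields* and the $\theta_{st}$ *couplings*, and set $\theta_{st}=0$ off $E$. For $\beta\ge1$, we say that $\theta$ is *β-bounded* if all its entries lie in $[-2\beta,2\beta]$. In that case $\|\theta\|_1\le6\beta n$. The letter $C$ denotes an absolute constant that may change from line to line.

A moment vector $\mu$ has a coordinate $\mu_s$ for each node and a coordinate $\mu_{st}$ for each pair of nodes, adjacent or not. The moment vectors of distributions on $\{-1,+1\}^V$ form the marginal polytope $\mathrm{MARG}(K_n)$. We write $m=(\mu_s)$ for the means, $S[\mu]$ for the matrix with unit diagonal and off-diagonal entries $\mu_{st}$, and $\Sigma[\mu]=S[\mu]-mm^T$ for the covariance.

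### 2.1 Outer bounds

An *outer bound* $\mathrm{OUT}$ is a closed convex set of vectors with coordinates in $[-1,1]$ that contains $\mathrm{MARG}(K_n)$ and does not depend on $\theta$. The first semidefinite bound of [20] is $\mathrm{SDEF}_1=\{\mu\mid\Sigma[\mu]\succeq0\}$. The *pairwise constraints* on $(s,t)$ are

$$1+a\mu_s+b\mu_t+ab\,\mu_{st}\ge0\qquad\text{for all }a,b\in\{-1,+1\}.\tag{1}$$

A sign vector $\sigma\in\{-1,+1\}^V$ acts on moments by $(\sigma\mu)_s=\sigma_s\mu_s$ and $(\sigma\mu)_{st}=\sigma_s\sigma_t\mu_{st}$. We call $\mathrm{OUT}$ *symmetric* if it is invariant under every such action. All outer bounds considered in [20] are symmetric.

For an integer $r\ge1$, call a pair *close* if $\|s-t\|_\infty\le r$. We say that $\mathrm{OUT}$ has *range r* if it is the intersection of three sets:

- the set $\mathrm{SDEF}_1$;
- the set defined by the constraints (1) on any chosen collection of pairs, close or not;
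- any closed convex set $\mathrm{LOC}\supseteq\mathrm{MARG}(K_n)$ that restricts only the means and the moments of close pairs.

The outer bound implemented in [20] has range one. Triplet, Kikuchi and higher-order semidefinite constraints on clusters of diameter at most $r$ all fit into $\mathrm{LOC}$. So does the global requirement that the means and edge moments lie in the exact marginal polytope of $G$. Triplet constraints among distant nodes are not covered by this definition.

### 2.2 Entropy bounds

For $0<\rho\le1$, define

$$Q[\mu]=\Sigma[\mu]+\rho I,\qquad H_{\rm LD}(\mu)=\tfrac12\log\det Q[\mu].$$

This function is concave on $\mathrm{SDEF}_1$. Up to an additive constant, the Gaussian bound of [20] is the case $\rho=1/3$.

The convexified Bethe entropy [19] with edge weights 1/2 is $H_{\rm CB}=\frac12(H_{\rm row}+H_{\rm col})$. Here

$$H_{\rm row}(\mu)=\sum_s H(x_s\mid x_{s^-}),$$

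where $s^-$ is the left neighbor of $s$ and each term is computed from the edge marginal specified by $\mu$. There is no conditioning in the first column. The function $H_{\rm col}$ is defined in the same way using columns.

For $\alpha\in[0,1]$, we study the relaxation

$$\max_{\mu\in\mathrm{OUT}}F_\theta(\mu),\qquad F_\theta(\mu)=\langle\theta,\mu\rangle+\alpha H_{\rm LD}(\mu)+(1-\alpha)H_{\rm CB}(\mu).\tag{2}$$

So that (2) is defined, we always assume that $\mathrm{OUT}\subseteq\mathrm{SDEF}_1$ when $\alpha>0$, and that (1) is imposed on $E$ when $\alpha<1$. The log-determinant relaxation is the case $\alpha=1$.

Let $\widehat\mu$ be a maximizer, with means $\widehat m$ and value $\widehat F$. A point $\mu'\in\mathrm{OUT}$ is *δ-optimal* if $F_\theta(\mu')\ge\widehat F-\delta n$. Writing $m^*$ for the exact means, we measure error as in [20]:

$$\mathrm{err}(\theta)=\frac1n\sum_s\Big|p(x_s=1;\theta)-\frac{1+\widehat m_s}{2}\Big|=\frac{\|m^*-\widehat m\|_1}{2n}.$$

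Reporting probability 1/2 at every node always gives error at most 1/2.

## 3 Stability of the relaxed marginals

In this section we show that all nearly optimal points have nearly the same means, uniformly in $n$. Strong concavity alone does not give this. For example, on the segment where $\mu_{st}\equiv1$ and $\mu_s\equiv z\in[0,1/2]$, the entropy $H_{\rm LD}$ changes by $O(1)$ while $\|m\|^2$ changes by $n/4$. Our argument uses optimality and the two-dimensional geometry.

### 3.1 Tangent to the Gaussian bound

For positive definite matrices $P$ and $X$, the inequality $\log z\le z-1$ gives

$$\log\det X\le\operatorname{tr}(PX)-\log\det P-n.\tag{3}$$

Take $P=Q[\widehat\mu]^{-1}$, and define

$$T_{\rm LD}(\mu)=\tfrac12\Big\{\operatorname{tr}(PQ[\mu])+(m-\widehat m)^TP(m-\widehat m)-\log\det P-n\Big\}.\tag{4}$$

**Lemma 1.** *The function $T_{\rm LD}$ is the affine tangent to $H_{\rm LD}$ at $\widehat\mu$, and $T_{\rm LD}(\widehat\mu)-T_{\rm LD}(0)\le n/2$.*

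*Proof.* The terms quadratic in $m$ cancel in (4), so $T_{\rm LD}$ is affine. By (3), it dominates $H_{\rm LD}$ on the open set where $Q[\mu]\succ0$, with equality at $\widehat\mu$. The first two terms in braces sum to $n$ at $\widehat\mu$ and are non-negative at $0$. □

### 3.2 Deforming the covariance

For a frequency $k\in[-\pi,\pi]^2$, let

$$\Omega_{st}=\tfrac12\big[1+\cos(k\cdot(s-t))\big].$$

This matrix is positive semidefinite, has unit diagonal and entries in $[0,1]$, and satisfies $1-\Omega_{st}\le(k\cdot(s-t))^2/4$. Given $\mu$, let $\mu^k$ be the moment vector with the same means and with covariance $\Sigma[\mu]\circ\Omega$, where $\circ$ is the entrywise product. Since the means do not move, the field term in (2) is unchanged.

**Lemma 2 (Feasibility).** *If $\mathrm{OUT}$ has range $r$ and $\mu\in\mathrm{OUT}$, then $\mu^k/(1+\eta)\in\mathrm{OUT}$ for $\eta=8r^4|k|^2$.*

*Proof.* We may assume $k\ne0$. The Schur product theorem gives $\mu^k\in\mathrm{SDEF}_1$. Moreover,

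$$\mu^k_{st}=\Omega_{st}\,\mu_{st}+(1-\Omega_{st})\,\mu_s\mu_t.$$

Independent spins satisfy (1), so $\mu^k$ satisfies (1) on every pair on which $\mu$ does. Scaling toward $0\in\mathrm{MARG}(K_n)$ preserves both properties.

It remains to treat $\mathrm{LOC}$. The graph of close pairs has degree at most $8r^2$, so its edges split into $q=16r^2$ matchings, some possibly empty. For a close pair, set $a_{st}=(\mu^k_{st}-\mu_{st})/\eta$. Since $|\Sigma[\mu]_{st}|\le1$, we have $|a_{st}|\le r^2|k|^2/(2\eta)=1/q$.

Choose one of the matchings uniformly at random. Give each of its pairs zero means and correlation $qa_{st}$, with different pairs independent. Let all remaining spins be independent and uniform. The resulting $\nu\in\mathrm{MARG}(K_n)$ has zero means, and $\nu_{st}=a_{st}$ on close pairs. Hence $\mu^k/(1+\eta)$ agrees with $(\mu+\eta\nu)/(1+\eta)\in\mathrm{LOC}$ in every coordinate that $\mathrm{LOC}$ restricts. □

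### 3.3 Log-determinant relaxation

**Theorem 1.** *Let $\alpha=1$, let $\mathrm{OUT}$ have range $r$, and let $\theta$ be β-bounded. For $0<\delta\le1/2$, the means $m'$ of any δ-optimal point satisfy*

$$\frac1n\|m'-\widehat m\|^2\le\frac{Cr^4\beta}{\log(1/\delta)}.\tag{5}$$

**Remarks:** No assumption is made on the signs of the parameters. If $\mathrm{OUT}$ is symmetric and all fields satisfy $|\theta_s|\le h\le1/4$, then reversing every spin turns $\widehat\mu$ into a $2h$-optimal point. Consequently $\|\widehat m\|^2/n\to0$ as $h\to0$, uniformly in $n$. Such a relaxation has no spontaneous magnetization at any finite coupling strength.

*Proof of Theorem 1:*
Let $T(\mu)=\langle\theta,\mu\rangle+T_{\rm LD}(\mu)$. First-order optimality and Lemma 1 give

$$T\le\widehat F\ \text{ on }\mathrm{OUT},\qquad \widehat F-T(0)\le7\beta n.\tag{6}$$

Let $\mu'$ be δ-optimal, and put $\bar\mu=(\widehat\mu+\mu')/2$ and $u=(m'-\widehat m)/2$. We bound $T(\bar\mu^k)$ from both sides. Since $T$ is affine, Lemma 2 and (6) yield

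$$T(\bar\mu^k)\le\widehat F+\eta\big(\widehat F-T(0)\big)\le\widehat F+56r^4\beta|k|^2n.\tag{7}$$

For the lower bound, note that averaging the two points turns the difference of their means into covariance:

$$Q[\bar\mu^k]=\tfrac12\,Q[\widehat\mu]\circ\Omega+\tfrac12\,Q[\mu']\circ\Omega+(uu^T)\circ\Omega.\tag{8}$$

Oppenheim's inequality [8] states that $\det(X\circ\Omega)\ge\det X$ whenever $X\succeq0$ and $\Omega\succeq0$ has unit diagonal. We apply (3) and then this inequality to each of $Q[\widehat\mu]\circ\Omega$ and $Q[\mu']\circ\Omega$. For the last term of (8), define $u^k\in\mathbb C^V$ by $u^k_s=u_se^{ik\cdot s}$. Then

$$\operatorname{tr}\big(P\,((uu^T)\circ\Omega)\big)=\tfrac12u^TPu+\tfrac12(u^k)^*Pu^k.$$

Substituting into (4) and discarding non-negative terms, we obtain

$$T_{\rm LD}(\bar\mu^k)\ge\tfrac12H_{\rm LD}(\widehat\mu)+\tfrac12H_{\rm LD}(\mu')+\tfrac14(u^k)^*Pu^k.$$

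There are at most $n$ edges in each direction, so $|\langle\theta,\bar\mu^k-\bar\mu\rangle|\le\beta|k|^2n/2$. Therefore

$$T(\bar\mu^k)\ge\widehat F-\tfrac12\delta n-\tfrac12\beta|k|^2n+\tfrac14(u^k)^*Pu^k.$$

Comparison with (7) shows that

$$(u^k)^*Pu^k\le n\,(2\delta+a|k|^2),\qquad a=226r^4\beta.\tag{9}$$

By the Cauchy–Schwarz inequality, $\|u\|^4\le\big((u^k)^*Pu^k\big)\big((u^k)^*Q[\widehat\mu]u^k\big)$. The average of the second factor over $k\in[-\pi,\pi]^2$ equals $\sum_su_s^2\,Q[\widehat\mu]_{ss}$, which is at most $2\|u\|^2$. Using (9), we conclude that

$$2\|u\|^2\ \ge\ \frac{\|u\|^4}{4\pi^2n}\int_{|k|\le1}\frac{dk}{2\delta+a|k|^2}\ \ge\ \frac{\|u\|^4\log(1/\delta)}{4\pi an}.$$

This rearranges to (5). □

### 3.4 Convexified Bethe entropy

When $H_{\rm CB}$ has positive weight, no restriction on the range is needed.

**Proposition 1.** *Let $0\le\alpha<1$, let $\mathrm{OUT}$ be any outer bound on which (2) is defined, and let $\theta$ be β-bounded. For $0<\delta\le1/2$, the means of any δ-optimal point satisfy*

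$$\frac1n\|m'-\widehat m\|^2\le\frac{C\beta}{(1-\alpha)\log(1/\delta)}.$$

*Proof.* Along each row, $\widehat\mu$ defines a Markov chain with transition probabilities $\widehat p_s(x_s\mid x_{s^-})$. All initial and transition probabilities are positive. Indeed, at the first zero in a row, passing from $\widehat\mu$ to $(1-z)\widehat\mu$ would increase that entropy term by order $z\log(1/z)$. Every other term in (2) is concave and loses only $O(z)$, which contradicts optimality. The same holds for columns.

The tangent to $H_{\rm row}$ at $\widehat\mu$ is therefore the cross-entropy

$$T_{\rm row}(\mu)=\sum_s\mathbb E_\mu\big[-\log\widehat p_s(x_s\mid x_{s^-})\big].$$

Let $T$ be the tangent to $F_\theta$, so that $F_\theta\le T\le\widehat F$ on $\mathrm{OUT}$. Let $\omega_s$ be the smallest entry of $\widehat p_s$. Let $d_s$ be the conditional Kullback–Leibler divergence, averaged under $\mu'$, of the transition of $\mu'$ at $s$ from $\widehat p_s$. We have $T_{\rm row}(\mu')-H_{\rm row}(\mu')=\sum_sd_s$ and $T_{\rm row}(0)\ge\frac14\sum_s\log(1/\omega_s)$. Thus the inequalities $T(\mu')-F_\theta(\mu')\le\delta n$ and $T(0)\le T(\widehat\mu)$ give

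$$\sum_sd_s\le\frac{2\delta n}{1-\alpha},\qquad\sum_s\log\frac1{\omega_s}\le\frac{64\beta n}{1-\alpha}.\tag{10}$$

For the second bound we used Lemma 1, the bound $H_{\rm CB}\le n\log2$, and the non-negativity of the column cross-entropy.

Put $v=m'-\widehat m$. Under $\widehat p_s$, the conditional mean of $x_s$ is an affine function of $x_{s^-}$ whose slope has absolute value at most $1-\omega_s$. By Pinsker's inequality,

$$|v_s|\le(1-\omega_s)|v_{s^-}|+\sqrt{2d_s},$$

where the first term is absent in the first column. Set $w_{s^-}=\omega_s$, and set $w_t=1$ in the last column. Summing over $s$ and using (10) gives

$$\sum_tw_t|v_t|\le2n\sqrt{\delta/(1-\alpha)}.$$

Nodes with $w_t\ge\delta^{1/4}$ thus contribute at most $2n\delta^{1/4}/\sqrt{1-\alpha}$ to $\|v\|_1$. By (10), there are at most $256\beta n/((1-\alpha)\log(1/\delta))$ other nodes. The claim follows because $|v_t|\le2$ and $\delta^{1/4}\le C/\log(1/\delta)$. □

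Letting $\delta\to0$ in Theorem 1 or Proposition 1 shows that $\widehat m$ does not depend on the choice of maximizer.

## 4 Error on random grid problems

**Random problems:** We use the distributions from the experiments of [20], with coupling strength β. All parameters are independent, and $\theta_s\sim\mathcal U[-1/4,1/4]$. In the *attractive* ensemble $\theta_{st}\sim\mathcal U[0,2\beta]$, and in the *repulsive* ensemble $\theta_{st}\sim\mathcal U[-2\beta,0]$.

**Relaxations:** Throughout this section $\mathrm{OUT}$ is symmetric, and one of the following holds:

(a) $\alpha=1$ and $\mathrm{OUT}$ has range $r$, in which case we set $\Lambda=r^2$;

(b) $\alpha<1$, in which case we set $\Lambda=(1-\alpha)^{-1/2}$.

**Scales:** We assume that β exceeds a large absolute constant $\beta_0$ and that $N\ge\exp(7\beta^{5/4})$. Let $\ell=\lceil\exp(\beta^{5/4})\rceil$, so that $N\ge\ell^6$. Starting from one corner, divide the grid into nested squares: *cells* of side $\ell$, *blocks* of side $\ell^2$, and *windows* of side $L=\ell^5$. Squares along the two far sides may be truncated. Let $\mathcal B$ be the set of blocks that lie in complete windows. These blocks cover all but a fraction $2/\ell$ of the nodes. For a vector $v$, write $v(B)=\sum_{s\in B}v_s$.

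### 4.1 Block averages

**Lemma 3 (Relaxed means).** *In the attractive ensemble, $\mathbb E\sum_{B\in\mathcal B}|\widehat m(B)|\le C\Lambda\beta^{-1/8}n$.*

*Proof.* Let $\sigma$ be constant on each cell, with uniform signs that are independent of each other and of $\theta$. Let $\theta'$ have fields $\sigma_s\theta_s$ and the same couplings as $\theta$. Both entropies are invariant under $\sigma$, and at most $2n/\ell$ edges join different cells. Hence

$$|F_\theta(\sigma\mu)-F_{\theta'}(\mu)|\le8\beta n/\ell\qquad\text{for all }\mu\in\mathrm{OUT}.$$

Since $\mathrm{OUT}$ is symmetric, $\sigma\widehat\mu(\theta')$ is δ-optimal for $\theta$, with $\delta=16\beta/\ell$. Its means are $m'_s=\sigma_s\widehat m_s(\theta')$. As $\log(1/\delta)\ge\beta^{5/4}/2$, Theorem 1 or Proposition 1 gives

$$\|m'-\widehat m(\theta)\|_1\le\sqrt n\,\|m'-\widehat m(\theta)\|\le C\Lambda\beta^{-1/8}n.$$

The fields are symmetrically distributed, so $\theta'$ is independent of $\sigma$. Given $\theta'$, the quantity $m'(B)$ is a sum of $\ell^2$ independent centered terms, each of size at most $\ell^2$. Thus $\mathbb E|m'(B)|\le\ell^3=|B|/\ell$, and the claim follows. □

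The exact means behave in the opposite way. The following lemma is proved in Appendix A.

**Lemma 4 (Exact means).** *In the attractive ensemble, $\mathbb E\sum_{B\in\mathcal B}|m^*(B)|\ge(1-C\beta^{-3/16})\,n$.*

### 4.2 The limiting error

**Theorem 2.** *There are absolute constants $C$ and $\beta_0$ with the following property. Let $\beta\ge\beta_0$ and $N\ge\exp(7\beta^{5/4})$, and draw $\theta$ from the attractive or the repulsive ensemble. For any relaxation (2) with a symmetric outer bound that satisfies (a) or (b),*

$$\mathbb E\,\Big|\mathrm{err}(\theta)-\frac12\Big|\le C\Lambda\,\beta^{-1/8}.\tag{11}$$

**Remarks:** Case (a) with $r=1$ and $\rho=1/3$ includes the method tested in [20]. Case (b) with $\alpha=0$ includes the combination suggested at the end of that paper, with edge weights 1/2. In that case $\mathrm{OUT}$ may be any level of the semidefinite hierarchy together with (1), or $\mathrm{MARG}(K_n)$ itself.

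*Proof of Theorem 2:*
Reversing the spins on one color class of the checkerboard exchanges the two ensembles and preserves the error. It therefore suffices to treat the attractive ensemble.

For $B\in\mathcal B$, choose $\epsilon_B\in\{-1,+1\}$ with $\epsilon_B\,m^*(B)=|m^*(B)|$. For $s\in B$, the triangle inequality shows that $|m_s^*-\widehat m_s|$ differs from $|\epsilon_B-\widehat m_s|=1-\epsilon_B\widehat m_s$ by at most $1-\epsilon_Bm^*_s$. At a node outside these blocks, $|m^*_s-\widehat m_s|$ differs from 1 by at most 1. Summing over all nodes gives

$$\Big|\,\|m^*-\widehat m\|_1-n\Big|\le n-\sum_{B\in\mathcal B}|m^*(B)|+\sum_{B\in\mathcal B}|\widehat m(B)|.$$

Now take expectations and apply Lemmas 3 and 4. □

## 5 Arbitrary outer bounds

Theorem 1 restricts the constraints on distant nodes. We now construct grid models for which no constraints can restore the magnetization, because a nearly optimal point of $\mathrm{SDEF}_1$ is already realizable. In this section $\alpha=1$ and $\rho=1/3$.

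The realizing distribution comes from a variant of the noisy voter model [7]. Correlations in that model are known to be given by a Green's function. We add moves on pairs of sites to compensate for the term $\rho I$.

Let $\Delta\succeq0$ be the graph Laplacian of the torus $(\mathbb Z/M\mathbb Z)^2$, with $M\ge5$. For $b,\kappa>0$, let $g=(\kappa I+b\Delta)^{-1}$. Write $g_0$, $g_1$ and $g_2$ for its entries at displacements $(0,0)$, $(1,0)$ and $(1,1)$.

**Lemma 5 (Realizability).** *Suppose that $g_0=1+\xi$ and $0<\xi\le g_1-g_2$. Then $g-\xi I$ is the covariance matrix of a zero-mean vector of $\pm1$ spins.*

*Proof.* Put $c=b\xi/(2(g_1-g_2))$, so that $c\le b/2$. Consider the continuous-time Markov chain on spin vectors $y$ with the following moves.

- Each spin is resampled uniformly at rate $\kappa$.
- For each site $i$ and each of the four unit vectors $e$, the value $y_i$ is replaced by $y_{i+e}$ at rate $b-2c$.
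- For each edge $\{i,j\}$ and each of the two unit vectors $e$ perpendicular to it, $(y_i,y_j)$ is replaced by $(y_{i+e},y_{j+e})$ at rate $c$.

Each site copies each neighbor at total rate $b$, so the drift of $y$ is $-g^{-1}y$. A stationary distribution therefore has zero means. For $i\ne j$, its second moments $X_{ij}$ satisfy

$$(g^{-1}X+Xg^{-1})_{ij}=c\,\mathbf 1_{i\sim j}\sum_{e\perp\{i,j\}}\big(X_{i+e,j+e}-X_{i+e,j}-X_{i,j+e}+X_{ij}\big).\tag{12}$$

For $X=g-\xi I$, the left side is $2b\xi\,\mathbf 1_{i\sim j}$ and the right side is $4c(g_1-g_2)\mathbf 1_{i\sim j}$. These agree by the choice of $c$.

To see that this solution is unique, write (12) move by move. It says that $2\kappa X_{ij}$ is a fixed non-negative combination of differences $X_{i'j'}-X_{ij}$. By the maximum principle, two solutions with the same diagonal coincide. Hence the stationary second moments equal $g-\xi I$. □

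For $N$ divisible by $R$, divide the grid into $R\times R$ *tiles*. The *tiled model* has coupling $J$ on edges inside a tile and coupling β on edges between tiles. For $\sinh2\beta>1$, let $m_0(\beta)=(1-\sinh^{-4}2\beta)^{1/8}$ be the spontaneous magnetization of the homogeneous Ising model [21].

**Theorem 3.** *Let $\sinh2\beta>1$ and $\varepsilon>0$. There exist $R$, $J\ge\beta$ and $h_0>0$ such that the following holds for all sufficiently large multiples $N$ of $R$. In the tiled model with any fields $|\theta_s|\le h_0$, the log-determinant relaxation over any outer bound contained in $\mathrm{SDEF}_1$ satisfies $\|\widehat m\|^2\le\varepsilon^2n$. Consequently, for every constant field $h\in(0,h_0]$ and every sequence of such outer bounds,*

$$\liminf_{N\to\infty}\ \mathrm{err}(\theta)\ge\tfrac12\big(m_0(\beta)-\varepsilon\big).\tag{13}$$

*Proof.* Set $M=N/R$, $b=\beta R$ and $\xi=1/(3R^2)$, and choose $\kappa$ so that $g_0=1+\xi$. Since $g_0\le1/\kappa$, we have $\kappa\le1$. For positive $\kappa$, the entries of $g$ converge locally uniformly as $M\to\infty$ to their values on $\mathbb Z^2$. On $\mathbb Z^2$, the entry $g_0$ is strictly decreasing in $\kappa$ and diverges as $\kappa\to0$. Hence our choice of $\kappa$ converges to a limit $\kappa_\infty>0$.

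On $\mathbb Z^2$, we also have $b(g_1-g_2)\to1/\pi-1/4>0$ as $\kappa/b\to0$. This holds because the potential kernel of simple random walk equals $1$ at $(1,0)$ and $4/\pi$ at $(1,1)$ [15]. Both $\kappa/b$ and $b\xi=\beta/(3R)$ tend to zero as $R\to\infty$. We can therefore fix $R\ge2$ so that Lemma 5 applies for all large $M$.

Give all nodes of each tile the corresponding spin from Lemma 5. This defines a point $\mu^\circ\in\mathrm{MARG}(K_n)$ with zero means. Let $U$ be the $n\times M^2$ matrix whose orthonormal columns are the tile indicators divided by $R$, and let $\Pi=UU^T$. Since $R^2\xi=1/3$,

$$Q[\mu^\circ]=R^2UgU^T+\tfrac13(I-\Pi).$$

Its inverse is

$$P^\circ=R^{-2}U(\kappa I+b\Delta)U^T+3(I-\Pi)\ \succeq\ \kappa'I,\qquad\kappa'=\kappa/R^2.$$

Close the grid into a torus by adding $2N$ edges of weight β, and let $\mathcal L$ be the resulting weighted Laplacian. Then $U^T\mathcal LU=b\Delta/R^2$, so the quadratic forms of $P^\circ$ and $\mathcal L+\kappa'I$ agree on the range of $\Pi$. Edges between tiles contribute to $\mathcal L$ a positive semidefinite matrix of norm at most $8\beta$. Edges inside tiles contribute a matrix that vanishes on the range of $\Pi$ and is at least $J\lambda(I-\Pi)$, where $\lambda>0$ depends only on $R$. For any vector $z$, with $z_1=\Pi z$ and $z_2=z-z_1$, it follows that

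$$z^T(\mathcal L+\kappa'I-P^\circ)z\ge-16\beta\|z_1\|\|z_2\|+(J\lambda-3)\|z_2\|^2.$$

Put $\kappa_0=\kappa_\infty/(2R^2)$ and $h_0=\kappa_0\varepsilon^2/4$. Choose $J\ge\beta$ with $J\lambda\ge3+64\beta^2/h_0$. Then $P^\circ\preceq\mathcal L+(\kappa'+h_0)I$.

Let $D=S[\widehat\mu]-S[\mu^\circ]$. Both moment matrices are positive semidefinite with trace $n$, and $S[\mu^\circ]$ is supported on the range of $\Pi$. By (3),

$$\begin{aligned}H_{\rm LD}(\widehat\mu)-H_{\rm LD}(\mu^\circ)&\le\tfrac12\operatorname{tr}(P^\circ D)-\tfrac12\widehat m^TP^\circ\widehat m\\&\le\tfrac12\operatorname{tr}(\mathcal LD)+\tfrac12h_0n-\tfrac12\kappa'\|\widehat m\|^2.\end{aligned}$$

Accounting for the fields and the added edges, we also have

$$\langle\theta,\widehat\mu-\mu^\circ\rangle\le-\tfrac12\operatorname{tr}(\mathcal LD)+h_0n+4\beta N.$$

Every outer bound contains $\mu^\circ$, so the sum of the two left sides is non-negative. Therefore $\kappa'\|\widehat m\|^2\le3h_0n+8\beta N$. For large $N$ we have $\kappa'\ge\kappa_0$, and the first claim follows.

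With a constant positive field, Griffiths' inequality [6] shows that the exact means are at least those of the homogeneous model with coupling β. Thus $\liminf\frac1n\sum_sm_s^*\ge m_0(\beta)$. Since $\|\widehat m\|_1\le\varepsilon n$, this proves (13). □

## 6 Discussion

On large, strongly coupled grids from the attractive and repulsive ensembles of [20], the log-determinant marginals are asymptotically no better than guessing. The failure persists for every $\rho\in(0,1]$, after adding symmetric constraints of bounded range, and after mixing in the convexified Bethe entropy with edge weights 1/2. For the tiled models, the Gaussian entropy bound fails even over the exact polytope $\mathrm{MARG}(K_n)$. Any repair for those models must change the entropy.

These results are asymptotic. The grids in Theorem 2 are enormous, and there is no conflict with experiments on 16 nodes. We have not treated the ensemble with couplings of mixed sign, or convexified Bethe entropies with optimized edge weights. The main open question is whether Theorem 2 holds for $\alpha=1$ when triplet or higher semidefinite constraints are imposed among distant nodes, where Lemma 2 no longer applies.

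## A Alignment of the exact marginals

In this appendix we prove Lemma 4. Fix a complete window $W$. For $A\subseteq W$, let $\partial A$ be the set of edges of $\mathbb Z^2$ with exactly one endpoint in $A$. We use two published results.

**Lattice animal bound:** For independent standard Gaussians $(z_s)_{s\in W}$,

$$\mathbb E\max_{\emptyset\ne A\subseteq W}\frac{|z(A)|}{|\partial A|}\le C(\log L)^{3/4}.\tag{14}$$

For connected sets, this is Proposition 2.2 together with equation (11) of Ding and Wirth [4], who trace it to Leighton and Shor [10] and Talagrand [16]. It extends to all sets because the boundaries of the components of $A$ partition $\partial A$. Our argument needs an exponent strictly less than one in (14).

**Comparison theorem:** Let $(Z_a)$ be a centered Gaussian process on a finite index set, with metric $d(a,a')=\|Z_a-Z_{a'}\|_{L^2}$. Suppose that $\mathbb P(|Y_a-Y_{a'}|\ge y)\le2\exp(-y^2/(2d(a,a')^2))$ for all $a\neq a'$ and $y>0$. Then, for every $v>0$, with probability at least $1-2e^{-v^2}$,

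$$\max_{a,a'}|Y_a-Y_{a'}|\le C\Big(\mathbb E\max_aZ_a+v\max_{a,a'}d(a,a')\Big).\tag{15}$$

This combines generic chaining with Talagrand's majorizing measure theorem [17, Theorems 8.5.5 and 8.6.1].

### A.1 Reversing spins and fields

Following [5], let $\theta^A$ be obtained from $\theta$ by negating the fields in $A$, and put $Y_A=\Phi(\theta^A)-\Phi(\theta)$. Condition on all parameters except the fields in $A\triangle A'$. Then $Y_A-Y_{A'}$ is an odd function of those fields, so it has mean zero. Changing one field changes it by at most 1. McDiarmid's inequality gives

$$\mathbb P(|Y_A-Y_{A'}|\ge y)\le2\exp(-2y^2/|A\triangle A'|).$$

For each $j\le4L^2$, apply (15) to the family $\{A\subseteq W:|\partial A|\le j\}$, with $Z_A=z(A)$ and $v^2=3\log L$. This family contains the empty set. Its diameter is at most $j$, by the isoperimetric inequality $|A|\le|\partial A|^2/16$. By (14) and a union bound over $j$, the event

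$$\mathcal G=\big\{Y_A\le\tau|\partial A|\ \text{ for all }A\subseteq W\big\},\qquad\tau=C_1(\log L)^{3/4},$$

has probability at least $1-8/L$, for a suitable absolute constant $C_1\ge1$. Note that $\tau$ is of order $\beta^{15/16}$. Set $\zeta=(e\tau/\beta)^{3/4}$. For large β,

$$e^{-\tau}\le\zeta\le1/32,\qquad\zeta^4\le C\beta^{-3/16}.$$

From now on, $\mathbb P$ and $\mathbb E$ refer to the joint law of $\theta$ and $x\sim p(\cdot\,;\theta)$. Let $\partial^\circ A$ consist of the edges of $\partial A$ with both endpoints in $W$, and let $f(A)\le4L$ be the number of its other edges. Let $\mathcal D_A$ be the event that the spins disagree across every edge of $\partial^\circ A$. We claim that

$$\mathbb P(\mathcal G\cap\mathcal D_A)\le2\zeta^{|\partial A|}\qquad\text{whenever }4\beta f(A)\le|\partial A|.\tag{16}$$

To prove this, let $\Theta$ be the sum of the couplings on $\partial^\circ A$. Reversing both the spins and the fields in $A$ leaves every field term unchanged. For $x\in\mathcal D_A$, it increases the sum of the coupling terms by at least $2\Theta-4\beta f(A)$. Summing over such $x$ gives

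$$p(\mathcal D_A;\theta)\le\exp\{Y_A+4\beta f(A)-2\Theta\}.\tag{17}$$

Put $j=|\partial A|$ and $i=|\partial^\circ A|$. The hypothesis of (16) gives $i\ge3j/4$. If $\mathcal G$ holds and $\Theta\ge2\tau i$, the right side of (17) is at most $e^{\tau j+j-3\tau j}\le\zeta^j$. On the other hand, the volume of a simplex gives

$$\mathbb P(\Theta<2\tau i)\le\frac{(\tau i/\beta)^i}{i!}\le(e\tau/\beta)^i\le\zeta^j.$$

This proves (16).

### A.2 Counting contours

Consider the dual edges that cross $\partial\{s\in W:x_s=-1\}$. They form a graph with even degrees, whose connected components we call *contours*. Each contour $\gamma$ is dual to $\partial A_\gamma$ for a unique set $A_\gamma\subseteq W$. The set of minus spins in $W$ is the symmetric difference of the sets $A_\gamma$. More generally, the union of any collection of contours is dual to $\partial A$ for some $A\subseteq W$ with $x\in\mathcal D_A$.

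A contour has an Euler tour, so at most $4^j$ possible contours of length $j$ pass through a given dual vertex. Call a contour *short* if its length is at most $\ell$, and *long* otherwise.

**Short contours:** Say that a node $s$ is *covered* if $s\in A_\gamma$ for some short contour $\gamma$. If $s\in A_\gamma$ and $\gamma$ has length $j$, then $\gamma$ crosses the rightward ray from $s$ within distance $j$. There are thus at most $j4^j$ possibilities for $\gamma$. If $s$ is farther than $2\ell$ from the complement of $W$, every short one has $f(A_\gamma)=0$. For such $s$, the bound (16) gives

$$\mathbb P(\mathcal G\text{ holds and }s\text{ is covered})\le\sum_{j\ge4}2j(4\zeta)^j\le C\zeta^4.\tag{18}$$

The remaining nodes form a fraction at most $8\ell/L$ of the window.

**Long contours:** For $j>\ell$, the number of possible contours of length $j$ is at most $(L+1)^24^j\le8^j$. An integer $j$ has at most $2^j$ compositions, so there are at most $16^j$ possible unions of long contours with total length $j$. If $j\ge16\beta L$, each such union satisfies the hypothesis of (16). Hence

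$$\mathbb P(\mathcal G\text{ holds and the long contours have total length}\ge16\beta L)\le\sum_{j\ge16\beta L}2(16\zeta)^j\le C\zeta^4.\tag{19}$$

The window contains $\ell^6$ blocks. If the long contours have total length less than $16\beta L$, they cross an internal edge in at most a fraction $16\beta/\ell$ of the blocks. In each remaining block, the indicator of $A_\gamma$ is constant for every long $\gamma$, so all uncovered nodes have the same spin. For such a block, $|B|-|x(B)|$ is at most twice the number of covered nodes.

Combining (18), (19) and the bound on $\mathbb P(\mathcal G)$, and then summing over complete windows, we obtain

$$\mathbb E\sum_{B\in\mathcal B}|x(B)|\ge\big(1-C\zeta^4-C\beta/\ell\big)n\ge\big(1-C\beta^{-3/16}\big)n.\tag{20}$$

### A.3 From configurations to means

It remains to show that, given $\theta$, the block sum $x(B)$ is close to its mean. We use an orthogonality argument of the kind used by Chatterjee [3] for Gaussian fields.

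Let $c_{st}=\partial m_s^*/\partial\theta_t$ be the covariance of $x_s$ and $x_t$ given $\theta$. It is non-negative by the FKG inequality [6]. Conditioning on $x_t$ shows that $c_{st}=a\operatorname{sech}^2(\theta_t+a')$, where $a$ and $a'$ do not depend on $\theta_t$. Thus $c_{st}$ varies by a factor of at most $e$ as $\theta_t$ ranges over $[-1/4,1/4]$. Integration by parts in $\theta_t$ gives

$$\mathbb E[\theta_tm_s^*]=\mathbb E\Big[\tfrac12\big(\tfrac1{16}-\theta_t^2\big)c_{st}\Big]\ge\frac{\mathbb E\,c_{st}}{48e}.$$

The variables $\sqrt{48}\,\theta_t$ are orthonormal and $|m^*_s|\le1$. Bessel's inequality therefore yields $\sum_t(\mathbb E\,c_{st})^2\le48e^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big(x(B)-m^*(B)\big)^2=\sum_{s,t\in B}\mathbb E\,c_{st}\le C|B|^{3/2}.$$

Since $|B|=\ell^4$, we get $\mathbb E|x(B)-m^*(B)|\le C|B|/\ell$. Together with (20), this proves Lemma 4. □
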